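\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{definition}[thm]{Definition}

\def\E{{\mathbb E}}
\def\hE{\widehat{\mathbb E}}
\def\prob{{\mathbb P}}
\def\cL{{\cal L}}
\def\one{{\bf 1}}
\def\reg{{\sf Reg}}
\def\eps{\epsilon}
\def\dist{{\rm dist}}
\def\atanh{{\rm atanh}}
\def\<{\langle}
\def\>{\rangle}

\begin{document}

\title{On the independence of incoherence and correlation decay\\ in structural learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study when $\ell_1$-regularized logistic regression recovers the graph of a ferromagnetic Ising model with coupling $\theta$ and maximum degree $\Delta$. Bento and Montanari proved that it succeeds when $\theta\Delta$ is small, and found that it fails at low temperature on several families with a phase transition. We show that, for large $\Delta$ and up to a constant factor, the first fact is the only general constraint. Above $K/\Delta$, with $K$ a numerical constant, one can prescribe a critical coupling and, independently, any finite union of intervals on which the algorithm fails, both to arbitrary precision. On these intervals it fails for every sample size and every regularization. Away from them it succeeds with $O(\log p)$ samples, where $p$ is the number of variables. The same graphs behave in the same way for a class of convex losses that includes interaction screening.
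\end{abstract}

\section{Introduction and main results}

The ferromagnetic Ising model with coupling $\theta>0$ on a simple graph $G=(V,E)$, $|V|=p$, is the distribution
\begin{equation}
\mu_{G,\theta}(x)\propto\exp\Big\{\theta\sum_{(i,j)\in E}x_ix_j\Big\},\qquad x\in\{+1,-1\}^V .
\end{equation}
A standard way to estimate $G$ from $n$ independent samples is due to Ravikumar, Wainwright and Lafferty \cite{RWL}. Each spin is regressed on the others, with the logistic loss and an $\ell_1$ penalty, and its neighborhood is read from the support of the solution. Whether this works is governed by an \emph{incoherence condition} on the Hessian of the loss.

Bento and Montanari \cite{BM} investigated what this condition means for the model. They proved that the algorithm succeeds on every graph of maximum degree $\Delta$ if $\theta\le K_1/\Delta$, and that it fails on some such graphs if $\theta\Delta$ is large. Among their examples, trees are recovered at every temperature. The graphs $K_{2,p-2}$, random regular graphs and two-dimensional grids defeat the algorithm for all large $\theta$. On random regular graphs, failure begins within a constant factor of the critical coupling.

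These examples suggest two general principles. The first is that a bounded-degree family with a phase transition defeats the algorithm at low enough temperature. The second is that, once the algorithm fails on a graph, a stronger coupling cannot repair it. This leads to the following question:
\begin{quote}
\emph{On a family of graphs of maximum degree $\Delta$, which sets of couplings can be the set where the algorithm fails, and how is this set constrained by the phase transition?}
\end{quote}
We show that both principles are false, and that above $K/\Delta$ there is essentially no constraint. Theorem~\ref{th:all} gives a local condition on $G$ that guarantees recovery at every temperature and is compatible with long-range order. Theorem~\ref{th:main} constructs graphs with a prescribed critical coupling and a prescribed failure set. For instance, the algorithm can fail on an interval of couplings where correlations decay exponentially, and succeed throughout the ordered phase.

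\subsection{A toy example}\label{sec:toy}

Allow unequal couplings for a moment. Let $r$ have three neighbors $a_1,a_2,a_3$, joined to it with coupling $\theta$. Add $m$ further vertices, called hubs, each joined to all three $a_i$ with coupling $J$. When $x_r$ is regressed on the other spins, a hub competes with the true neighbors, because it reports their majority at a smaller cost in $\ell_1$ norm. By Eq.~(\ref{eq:Psi}) below, a hub violates the incoherence condition exactly when
\begin{equation}
\frac{\cosh 3\theta}{\cosh\theta}\,(\cosh J)^m\,(3\tanh J-1)\;>\;3\,(\cosh 3J)^m\,(1-\tanh 3J)\,.
\end{equation}
For large $J$ the two sides have order $e^{mJ}$ and $e^{(3m-6)J}$. So the regression at $r$ is correct with no hub, wrong with one hub, and correct again with four or more. Many hubs lock the three neighbors together, and then no hub improves on them. Every correlation increases along this sequence.

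Two things are missing from the example. The hubs must be activated one after another by the temperature, in a fixed graph with equal couplings and bounded degree. More seriously, the regression must be correct at all the other vertices, at every temperature, including the vertices of whatever device activates the hubs. Theorem~\ref{th:all} takes care of the second point.

\subsection{Outline of the paper}

Section~\ref{sec:results} defines the algorithms and states the two theorems. Section~\ref{sec:proof-all} proves the first. The idea is that a large clique behaves either as a nearly linear medium or as a single spin, and neither can mislead the regression. Section~\ref{sec:proof-main} proves the second, by building the toy example out of such cliques. The appendices contain the finite-sample arguments and a Peierls estimate.

\subsection{Further related work}

Incoherence conditions originate in the analysis of the Lasso \cite{MB,ZY}. After \cite{BM}, it was suggested that they implicitly require correlation decay; see the discussion in \cite{BGS}. Meng, Obuchi and Kabashima \cite{MOK} proved that the Lasso recovers random regular graphs in the paramagnetic phase. We know of no earlier bounded-degree family that has a phase transition and is incoherent at all temperatures.

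Correlation decay is not needed for efficient learning as such. Bresler \cite{Bresler} proved this for all bounded-degree models, and better sample complexities followed \cite{VMLC,KM}. Logistic regression itself works at every temperature if small coefficients are discarded afterwards \cite{LVMC,WSD}. Those results bypass incoherence, and their algorithms learn all the graphs constructed here. Our subject, as in \cite{RWL,BM}, is the support selected by the penalty.

Several ingredients have precedents. Making a sharp switch out of series and parallel connections goes back to Moore and Shannon \cite{MS}, and Kelmans \cite{Kelmans} showed that reliability polynomials can cross many times. A large ordered graph that stands in for one spin of high degree is familiar from hardness reductions \cite{Sly}. The toy example with $m=1$ is a weighted version of the graph $K_{2,3}$ analyzed in \cite{BM}. Lemma~\ref{le:suff} is the primal--dual witness argument of \cite{RWL}.

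\section{Results}\label{sec:results}

\subsection{Regularized regression}

A loss $\varphi\in C^3({\mathbb R})$ is \emph{admissible} if $\varphi''>0$ and
\[
\varphi'(y)=-e^{-y}h(y)\qquad\text{with $h$ positive and even.}
\]
These are smooth proper losses for the logistic link, in the sense of \cite{RW}. The logistic loss $\log(1+e^{-2y})$ has $h=1/\cosh$. The interaction screening loss $e^{-y}$ of \cite{VMLC} has $h=1$. Convexity gives $h'<h$, and since $h$ is even, $\log h$ is $1$-Lipschitz.

Given samples $x^{(1)},\dots,x^{(n)}$ and a vertex $r$, set
\[
L_n(w)=\frac1n\sum_{l=1}^n\varphi\big(x_r^{(l)}\<w,x^{(l)}_{V\setminus r}\>\big),\qquad w\in{\mathbb R}^{V\setminus r}.
\]
\begin{center}
\begin{tabular}{ll}
\hline
\multicolumn{2}{l}{{\sc Regularized Regression}(samples, loss $\varphi$, regularization $\lambda$)}\\
\hline
1: & For each $r\in V$, minimize $L_n(w)+\lambda\|w\|_1$;\\
2: & Report the support of the minimizer as the neighborhood of $r$.\\
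\hline
\end{tabular}
\end{center}
We call this algorithm $\reg(\lambda)$. It \emph{succeeds at $r$} if the minimizer is unique, positive on the neighborhood $\partial r$, and zero elsewhere. It \emph{succeeds} if it succeeds at every vertex. This signed support recovery is the event analyzed in \cite{RWL} and in the proofs of \cite{BM}.

\subsection{Graphs that are learned at every temperature}

Let $\eta\in(0,1/100]$ be a numerical constant, which is fixed in the proof of Lemma~\ref{le:shelter}.

\begin{definition}
A clique $A$ of $G$, of size $D\ge 8/\eta$, is \emph{sheltered} if $(i)$ at most $\eta D$ edges leave $A$, and $(ii)$ each vertex of $A$ has at most four neighbors outside $A$, at most one of which has a neighbor outside $A$.
\end{definition}

\begin{thm}\label{th:all}
Let $G$ have maximum degree at most $\Delta$, and suppose that every vertex either belongs to a sheltered clique or has degree at most two. For every admissible loss and every $\theta>0$ there are $\lambda_0,C>0$, depending only on $\varphi,\theta,\Delta$, such that $\reg(\lambda)$ succeeds with probability at least $1-\delta$ whenever
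\begin{equation}\label{eq:samples}
0<\lambda\le\lambda_0,\qquad n\ge C\lambda^{-2}\log(2p/\delta)\,.
\end{equation}
\end{thm}

For example, take any bounded-degree graph, such as a lattice or an expander. Replace each vertex by a clique of sufficiently large constant size, and attach the old edges at distinct vertices. The resulting graph is recovered from $O(\log p)$ samples at every temperature. Since (\ref{eq:samples}) allows $\lambda\to0$ as $n\to\infty$, the theorem covers the vanishing regularizations for which \cite{BM} proves failure on other graphs.

\subsection{Prescribed failure}

Write $C_{ij}=\E_{G,\theta}\{x_ix_j\}$. Our main result is the following.

\begin{thm}\label{th:main}
There are numerical constants $K$ and $\Delta_0$ with the following property. Let $\Delta\ge\Delta_0$, $\eps>0$ and $\theta_*\ge K/\Delta$. Let $F\subseteq[K/\Delta,\infty)$ be a finite union of closed intervals, possibly empty or unbounded. Then there is a sequence of connected graphs of maximum degree at most $\Delta$, with $p\to\infty$, such that for every admissible loss:
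\begin{enumerate}
\item[$(i)$] If $\theta\le\theta_*-\eps$, then $C_{ij}\le C'e^{-c\,\dist(i,j)}$ for all $i,j$. If $\theta\ge\theta_*$, there are at least $cp$ vertices whose pairwise correlations are all at least $1/2$.
\item[$(ii)$] If $\theta\in F$, then for every $n$, the probability that $\reg(\lambda)$ succeeds for some $\lambda\ge0$ is at most $e^{-cp}$.
\item[$(iii)$] If $\theta>0$ and $\dist(\theta,F)\ge\eps$, then the conclusion of Theorem~\ref{th:all} holds.
\end{enumerate}
The constants $c,C'>0$ do not depend on $p$ or $n$.
\end{thm}

With $F=\emptyset$ we get a phase transition that the algorithm does not notice. With $F=[K/\Delta,\theta_*-\eps]$ the usual picture is reversed: the algorithm starts to work when long-range order appears. Success and failure can also alternate any number of times, within either phase, without any increase in the degree. In $(ii)$, $\lambda$ may be chosen after seeing the samples and the true graph.

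The range $\theta\ge K/\Delta$ is optimal up to the value of $K$. For the logistic loss, $F$ cannot meet $(0,K_1/\Delta]$ by \cite{BM}. Moreover, correlations decay exponentially on every graph when $\Delta\tanh\theta<1$ \cite{Fisher}. Our constants $K$, $\Delta_0$ and $1/\eta$ are very large, and we have not tried to optimize them. We do not know which failure sets occur in small degree.

\section{Proofs}

\subsection{Notation and preliminary remarks}\label{sec:notation}

Put $t=\tanh\theta$, so that $1-t\le e^{-\theta}$. Conditionally on all the others, each spin takes either value with probability at least
\[
\beta=\tfrac12e^{-2\theta\Delta}.
\]
We use three standard facts about ferromagnets.
\begin{itemize}
\item[(F1)] Correlations are nonnegative and increase with each coupling (Griffiths). The conditional mean of a spin increases with the values of the conditioned spins (FKG).
\item[(F2)] $C_{ij}$ is the probability that $i$ and $j$ are connected in the random-cluster model. That model stochastically dominates the product of the free random-cluster models on any family of edge-disjoint subgraphs. On a subgraph made of one edge, the edge is open with probability $t$. See \cite[Chapters 1, 3, 4]{Grimmett}.
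\item[(F3)] $C_{ij}$ is at most the sum, over self-avoiding paths from $i$ to $j$, of the product of the hyperbolic tangents of the couplings along the path \cite{Fisher}.
\end{itemize}

Fix a vertex $r$. Let $S=\partial r$, $M=\sum_{i\in S}x_i$ and $L=\E L_n$. Summing over $x_r$ gives
\begin{equation}\label{eq:grad}
-\partial_jL(w)=c_r\,\E_{G-r,\theta}\big\{x_j\,h(\<w,x\>)\sinh(\theta M-\<w,x\>)\big\},
\end{equation}
where $c_r>0$ does not depend on $w$ or $j$. Thus $\nabla L$ vanishes at $w=\theta\one_S$. The Hessian $Q$ at that point is proportional to the correlation matrix of the probability measure
\[
\nu(x)\propto h(\theta M)\,\mu_{G-r,\theta}(x)\,.
\]
For a function $g$, let $\cL(g)$ be the sum of the coefficients of its projection in $L^2(\nu)$ on the span of $\{x_i\}_{i\in S}$. The \emph{incoherence} of $j$ at $r$ is
\[
I_j=Q_{jS}Q_{SS}^{-1}\one=\cL(x_j)\,.
\]

\begin{lemma}\label{le:suff}
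Let $G$ have maximum degree at most $\Delta$. Suppose that $|I_j|\le1-\alpha$ for all $r$ and all $j\notin\partial r\cup\{r\}$, where $\alpha>0$. Then the conclusion of Theorem~\ref{th:all} holds, with constants that also depend on $\alpha$.
\end{lemma}

The proof is in Appendix~\ref{app:suff}. We will use three properties of $\cL$.

First, $\cL(g)$ is unchanged if $g$ is replaced by its conditional expectation given a set of spins that contains $S$. Such conditional laws are the same under $\nu$ and $\mu_{G,\theta}$. In particular $I_j=\cL(f_j)$, where $f_j(x_S)=\E_{G,\theta}\{x_j|x_S\}$.

Second, an odd function of at most two spins of $S$ is linear, and $\cL$ returns its value at $\one$.

Third, since a projection does not increase norms,
\begin{equation}\label{eq:L2}
\E_\nu\<w,x_S\>^2\ge\sigma\<w,\one\>^2\ \text{ for all $w$}\quad\Longrightarrow\quad
\cL(g)^2\le\sigma^{-1}\,\E_\nu g^2\ \text{ for all $g$.}
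\end{equation}

\subsection{Sheltered cliques}\label{sec:proof-all}

We begin by showing that a large clique is rigid, even after a small perturbation.

\begin{lemma}\label{le:rigid}
Let $m\ge80$ and $\theta m\ge8$. Let $y\in\{\pm1\}^m$ have law proportional to $\exp\{\theta\sum_{i<j}y_iy_j+U(y)\}$, where flipping one spin changes $U$ by at most $10\theta$. Then $\prob(y_i\ne y_j)\le3e^{-\theta m/2}$ for all $i,j$.
\end{lemma}

\begin{proof}
With $Y=\sum_iy_i$, the weights are proportional to $e^{\theta Y^2/2+U}$. Comparison with the all-plus configuration gives
\[
\prob(|Y|<m/2)\le2^me^{-3\theta m^2/8+10\theta m}\le e^{-\theta m^2/8}\le e^{-\theta m/2}.
\]
If $|Y|\ge m/2$ and $y_iY<0$, flipping $y_i$ multiplies the weight by at least $e^{\theta m-10\theta}\ge e^{\theta m/2}$. So this event has probability at most $e^{-\theta m/2}$, and the same holds for $j$. The three events cover $\{y_i\ne y_j\}$.
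\end{proof}

\begin{lemma}\label{le:shelter}
If $r$ belongs to a sheltered clique, then $|I_j|\le1-\beta$ for every $\theta>0$ and every $j\notin S\cup\{r\}$.
\end{lemma}

\begin{proof}
Let $A$ be the clique, $D=|A|$ and $u=\theta D$. Write $S=B\cup O$, where $B=A\setminus r$ and $O=S\setminus A$, so that $|O|\le4$. If some vertex of $O$ has a neighbor outside $A$, call it $o$. Otherwise let $o$ be any vertex of $B$.

Let $\pi_\pm(x_S)$ be the conditional probability that $x_j=\pm x_o$ given $x_S$. Then $f_j=x_o(\pi_+-\pi_-)$, so $1\pm I_j=2\cL(x_o\pi_\pm)$. Let $\pi$ be either of $\pi_\pm$, and let $\pi_*\ge\beta$ and $\pi^*$ be its minimum and maximum. It suffices to prove
\begin{equation}\label{eq:goal}
\cL(x_o\pi)\ge\pi_*/2\,.
\end{equation}

The function $\pi$ is even and depends only on $x_B$ and $x_o$. For $i\in B\setminus o$, let $d_i\le4$ be the number of neighbors of $i$ outside $S\cup\{r\}$. Then $\sum_id_i\le\eta D$, and flipping $x_i$ changes $\log\pi$ by at most $4\theta d_i$. Hence
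\begin{equation}\label{eq:lip}
\pi^*\le e^{4\eta u}\pi_*,\qquad
|\pi(x)-\pi(x')|\le4\theta\pi^*\sum_{i\in B\setminus o}d_i\,\one\{x_i\ne x_i'\}\quad\text{if }x_o=x_o'\,.
\end{equation}

The law of $x_S$ under $\nu$ is proportional to
\begin{equation}\label{eq:nuS}
h(\theta M)\,W(x_S)\exp\Big\{\theta\sum_{\{i,k\}\subseteq B}x_ix_k\Big\},
\end{equation}
where $W$ is the weight of the edges of $G-r$ not contained in $B$, summed over the spins outside $S$. Among these edges, all those that meet $S\setminus o$ leave $A$. Since $W$ is even, we may fix $x_o$ when comparing its values. Therefore $\max W\le e^{2\eta u}\min W$.

\medskip\noindent\emph{Case $u\ge40$.}
Let $\nu_0$ be obtained from (\ref{eq:nuS}) by dropping $W$ and replacing $M$ with $\sum_{i\in B}x_i$. The second change moves $\log h$ by at most $4\theta\le\eta u/2$, so $\nu\ge e^{-3\eta u}\nu_0$. Under $\nu_0$, the spins of $O$ are independent, uniform, and independent of the rest. The spins of $B$ are exchangeable, with pair correlation $\rho\ge1/2$ by Lemma~\ref{le:rigid}. Thus
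\begin{equation}\label{eq:quad}
\E_{\nu_0}\<w,x_S\>^2=\|w_O\|_2^2+(1-\rho)\|w_B\|_2^2+\rho\<w_B,\one\>^2 .
\end{equation}
This is at least $\<w_O,\one\>^2/4+\<w_B,\one\>^2/2\ge\<w,\one\>^2/6$. So (\ref{eq:L2}) applies with $\sigma=e^{-3\eta u}/6$.

Pick $b\in B$, with $b=o$ if $o\in B$. Let $\tilde\pi(x)$ be the value of $\pi$ after all spins of $B$ are set to $x_b$. Then $x_o\tilde\pi$ is an odd function of $(x_o,x_b)$, so $\cL(x_o\tilde\pi)=\pi(\one)\ge\pi_*$.

Lemma~\ref{le:rigid} also applies to the law of $x_B$ under $\nu$. Indeed a flip affects at most four edges leaving $A$, and changes $\log h(\theta M)$ by at most $2\theta$. Hence $\nu(x_i\ne x_b)\le3e^{-u/4}$ for $i\in B$. By (\ref{eq:lip}),
\[
\E_\nu(\pi-\tilde\pi)^2\le\pi^*\,\E_\nu|\pi-\tilde\pi|\le12\,\eta u\,e^{-u/4}(\pi^*)^2 .
\]
Since $\eta\le1/100$ and $u\ge40$, Eq.~(\ref{eq:L2}) gives
\[
\big|\cL\big(x_o(\pi-\tilde\pi)\big)\big|\le\sqrt{72\eta u}\;e^{(11\eta/2-1/8)u}\,\pi_*\le\sqrt u\,e^{-0.07u}\,\pi_*\le\pi_*/2\,.
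\]
This proves (\ref{eq:goal}).

\medskip\noindent\emph{Case $u<40$.}
Let $\nu_1$ be obtained from (\ref{eq:nuS}) by dropping both $W$ and $h$. Then $e^{-3u}\le\nu/\nu_1\le e^{3u}$. We use the representation $e^{\theta Y^2/2}=\E\,e^{\sqrt\theta ZY}$, with $Z$ standard normal. It shows that, under $\nu_1$, the spins of $B$ are i.i.d.\ conditionally on a random mean $\zeta$. Their pair correlation is $\rho=\E\zeta^2$. Put $\rho'=\rho+(1-\rho)/|B|$, so that $\max(\rho,1/D)\le\rho'\le1$.

Formula (\ref{eq:quad}) holds for $\nu_1$ as well. Its right side is at least $\<w_O,\one\>^2/4+\rho'\<w_B,\one\>^2\ge\rho'\<w,\one\>^2/5$. So (\ref{eq:L2}) applies with $\sigma=e^{-3u}\rho'/5$.

Let $\bar\pi\ge\pi_*$ be the mean of $\pi$ under the uniform measure. By evenness, this is also its uniform mean given $x_o$. Now condition $\nu_1$ on $\zeta$ and $x_o$. By (\ref{eq:lip}) and the Efron--Stein inequality, the conditional variance of $\pi$ is at most
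\[
\tfrac14\sum_i(4\theta d_i\pi^*)^2\le16\,\eta u^2(\pi^*)^2/D\,.
\]
Each spin of $B\setminus o$ can be coupled to a uniform spin so that the two differ with probability $|\zeta|/2$. So the conditional mean of $\pi$ is within $2\eta u|\zeta|\pi^*$ of $\bar\pi$. Together these bounds give $\E_{\nu_1}(\pi-\bar\pi)^2\le20\,\eta u^2\rho'(\pi^*)^2$. The factor $\rho'$ cancels in (\ref{eq:L2}), and we obtain
\[
|\cL(x_o\pi)-\bar\pi|\le10\sqrt\eta\;u\,e^{3u}\,\pi^*\le400\sqrt\eta\;e^{122}\,\pi_*\,.
\]
We fix $\eta$ so small that this is at most $\pi_*/2$. Then (\ref{eq:goal}) holds again.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:all}]
If $r$ has degree at most two, then $f_j$ is linear and $|I_j|=|f_j(\one)|\le1-2\beta$. Lemma~\ref{le:shelter} covers the other vertices. Now apply Lemma~\ref{le:suff}.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}: prescribed failure}\label{sec:proof-main}

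We may assume $\eps<K/\Delta$. Set
\[
D=\Delta-3,\qquad\kappa=\eta/200,\qquad q=\lfloor\kappa D/20\rfloor,\qquad J=\theta q\,.
\]
Choose $\Delta_0$ so that $q\ge4$. The constant $K$ will be large enough for finitely many numerical requirements. In particular, for $\theta\ge K/\Delta$,
\begin{equation}\label{eq:J}
J\ge12,\qquad J\ge4\theta,\qquad\kappa\theta D\ge20J\,.
\end{equation}

Two copies of a graph are \emph{$(N,\ell)$-linked} if they are joined by $N$ vertex-disjoint paths of length $\ell$, whose internal vertices are new. An \emph{array} is a square grid of copies in which adjacent copies are linked. The next lemma is proved in Appendix~\ref{app:peierls}.

\begin{lemma}\label{le:array}
Suppose that all correlations in a graph $H$ are at least $1-\delta$, and put $\delta'=(1-t^\ell)^{N/2}$. Then any two vertices belonging to copies of $H$ have correlation
\begin{enumerate}
\item[$(a)$] at least $1-6\delta-\delta'$, in a pair of $(N,\ell)$-linked copies;
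\item[$(b)$] at least $1-C_0(\delta+\delta')^{1/4}$, in an $(N,\ell)$-linked array of any size.
\end{enumerate}
Here $C_0$ is a numerical constant.
\end{lemma}

A \emph{block} is an array of $D$-cliques that are $(\lfloor\eta D/8\rfloor,1)$-linked. At most $\eta D/2$ edges leave each of its cliques. By Lemmas~\ref{le:rigid} and~\ref{le:array}$(b)$, in a block of any size and for $\theta\ge K/\Delta$,
\begin{equation}\label{eq:block}
1-C_{ij}\le C_0\big(6e^{-\theta D/2}+e^{-\eta\theta D/32}\big)^{1/4}\le e^{-\kappa\theta D}.
\end{equation}
So a block acts as one spin, with room for arbitrarily many attachments.

\begin{lemma}\label{le:switch}
For $0<\theta'<\theta''$ and $\xi>0$ there are $N,\ell$ such that
\[
N\,\atanh(t^\ell)\le\xi\quad\text{for all }\theta\le\theta',\qquad\quad
(1-t^\ell)^{N/2}\le e^{-\theta D}\quad\text{for all }\theta\ge\theta''.
\]
\end{lemma}

A link with these parameters between two copies of a block is a \emph{$(\theta',\theta'')$-switch} with leak $\xi$. We always take $\theta''\ge K/\Delta$. For $\theta\le\theta'$ the switch is \emph{off}: summing over its internal spins leaves ferromagnetic couplings of total strength at most $\xi$. For $\theta\ge\theta''$ it is \emph{on}: by (\ref{eq:block}) and Lemma~\ref{le:array}$(a)$, any two vertices of its blocks satisfy
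\begin{equation}\label{eq:on}
1-C_{ij}\le7e^{-\kappa\theta D}\le7e^{-20J}.
\end{equation}

For $K/\Delta\le\theta_1\le\theta_2\le\infty$, with $\theta_1$ finite, the \emph{gadget} $\Gamma[\theta_1,\theta_2]$ has the following parts.
\begin{enumerate}
\item A \emph{center} $r$ with three neighbors $a_1,a_2,a_3$, which belong to disjoint $D$-cliques $A_1,A_2,A_3$.
\item Three \emph{ears} at each $a_i$. An ear is a vertex of degree two, adjacent to $a_i$ and to one other vertex of $A_i$, called its \emph{base}.
\item One \emph{early} tripod and, if $\theta_2<\infty$, eighty \emph{late} tripods. A \emph{tripod} consists of three blocks, pairwise joined by switches. Its $i$-th block is joined to $A_i$ by a matching of $q$ edges. The early tripod has $(\theta_1-\eps,\theta_1)$-switches, and the late ones have $(\theta_2,\theta_2+\eps)$-switches.
\end{enumerate}
The tripods play the role of the hubs in Section~\ref{sec:toy}. The ears make $a_i$ slightly more rigid than the rest of $A_i$. There are at most $243$ switches, and we choose their leak so that
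\begin{equation}\label{eq:leak}
9e^{2\theta_1}\big(e^{486\xi}-1\big)\le\tfrac12e^{-2\theta_1\Delta}.
\end{equation}

We make the gadget invariant under cyclic permutations of the index $i$. Here and below, each clique vertex other than the $a_i$ receives at most one edge from outside its clique. Blocks are taken so large that the edges entering a block end in distinct cliques. At most $81q+7\le\eta D$ edges leave $A_i$. Hence all the $D$-cliques are sheltered, and the maximum degree is at most $D+3=\Delta$.

Let $\prob$ denote the Ising measure on $\Gamma-r$, and write $a_i$ also for the spin at $a_i$. For $j\notin S\cup\{r\}$ define
\[
P_0=\prob(x_jM=-3),\qquad P_+=\prob(x_jM=1),\qquad P_-=\prob(x_jM=-1)\,.
\]

\begin{lemma}\label{le:gadget}
Consider the regression at the center of $\Gamma[\theta_1,\theta_2]$.
\begin{enumerate}
\item[$(a)$] If $\theta\le\theta_1-\eps$ or $\theta\ge\theta_2+\eps$, then $0\le I_j\le1-\alpha$ for all $j\notin S\cup\{r\}$, where $\alpha>0$ depends only on $\theta$ and $\Delta$.
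\item[$(b)$] If $\theta_1\le\theta\le\theta_2$, then $P_+-2P_-\ge9e^{2\theta}P_0$ for some $j\notin S\cup\{r\}$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{le:fail}
Let $\theta_1\le\theta\le\theta_2$, and let $\Gamma[\theta_1,\theta_2]$ be attached to any graph by a bridge at one of its block vertices. There is $c>0$ such that, for every $n$, success at the center for some $\lambda\ge0$ implies an event of probability at most $1-c$. This event depends only on the sampled products $x_rx_i$, $i\in\Gamma$, and $c$ does not depend on the rest of the graph.
\end{lemma}

Lemmas~\ref{le:switch} and~\ref{le:gadget} are proved in Section~\ref{sec:aux}, and Lemma~\ref{le:fail} in Appendix~\ref{app:fail}.

\begin{proof}[Proof of Theorem~\ref{th:main}]
Take a $k\times k$ array of blocks, joined by $(\theta_*-\eps,\theta_*)$-switches with leak $1/8$. For each interval of $F$ and each block of the array, attach a copy of the corresponding gadget to that block by one edge. This edge is a bridge, and it ends at a block vertex of the gadget. Only $k$ tends to infinity, so $p=\Theta(k^2)$. In zero field, a bridge does not change the law of the spins on either side of it. Moreover, products of two spins in one gadget are independent of those in all other gadgets.

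$(i)$ If $\theta\ge\theta_*$, Lemma~\ref{le:array}$(b)$ and (\ref{eq:block}) show that the block vertices of the array have pairwise correlations at least $1-C_0(2e^{-\kappa\theta D})^{1/4}\ge1/2$.

If $\theta\le\theta_*-\eps$, sum over the internal spins of the switches of the array, and contract each of its blocks to a point. By (F1) this can only increase correlations. The result is a square grid with couplings at most $1/8$. By (F3), two blocks at grid distance $d$ have correlation at most $\sum_{m\ge d}4^m8^{-m}=2^{1-d}$. Given the spins of these blocks, the paths and gadgets are independent. The conditional mean of each of their spins is a combination of at most two nearby block spins, with nonnegative coefficients of sum at most one. Since blocks, paths and gadgets have bounded size, exponential decay follows for all pairs.

$(ii)$ If $\theta\in F$, Lemma~\ref{le:fail} applies to at least $k^2$ gadgets, and its events are independent. So the probability of success is at most $(1-c)^{k^2}$.

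$(iii)$ Every vertex other than a center lies in a sheltered clique or has degree two. At such vertices $|I_j|\le1-\beta$, by Section~\ref{sec:proof-all}. At a center, Lemma~\ref{le:gadget}$(a)$ covers the vertices $j$ of the same gadget. For any other $j$ we have $I_j=C_{vj}I_v$, where $v$ is the end of the bridge in that gadget. Lemma~\ref{le:suff} completes the proof.
\end{proof}

\subsubsection{Proofs of the auxiliary lemmas}\label{sec:aux}

\begin{proof}[Proof of Lemma~\ref{le:switch}]
Let $t'=\tanh\theta'$, $t''=\tanh\theta''$ and $N=\lceil(t't'')^{-\ell/2}\rceil$. As $\ell\to\infty$, $N(t')^\ell$ tends to zero, which gives the first bound.

For the second, note that $N(t'')^\ell$ grows exponentially in $\ell$. If $\theta''\le\theta\le2\log\ell$, then $(1-t^\ell)^{N/2}\le e^{-N(t'')^\ell/2}\le e^{-\theta D}$ for large $\ell$. If $\theta\ge2\log\ell$, then $1-t^\ell\le\ell e^{-\theta}\le e^{-\theta/2}$, and $N\ge4D$ suffices.
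\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:gadget}$(a)$]
By cyclic symmetry, $\one$ is an eigenvector of $Q_{SS}$. Hence
\[
I_j=\frac{\E_\nu\{Mx_j\}}{\E_\nu\{M^2/3\}}\,.
\]
The function $f_j$ is odd and increasing. So $f_j(\one)\ge0$, and any two of its three values on $\{M=1\}$ have a nonnegative sum. Those three configurations are equally likely, and therefore $I_j\ge0$.

Put $\gamma=h(\theta)/h(3\theta)\le e^{2\theta}$. Expanding $\E_\nu\{M(M/3-x_j)\}$ gives
\begin{equation}\label{eq:Psi}
1-I_j=\frac{2\Psi_j}{9\,\prob(|M|=3)+\gamma\,\prob(|M|=1)}\,,\qquad\Psi_j=9P_0-\gamma(P_+-2P_-)\,.
\end{equation}
The denominator is at most $9e^{2\theta}$, so it is enough to bound $\Psi_j$ from below. By symmetry, $\Psi_j$ vanishes if $x_j$ is replaced by $a_1$. Subtracting, we get
\begin{equation}\label{eq:Psi2}
\begin{split}
\Psi_j={}&9\,\prob(x_j\ne a_1=a_2=a_3)-3\gamma\,\prob(x_j\ne a_1\ne a_2=a_3)\\
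&+3\gamma\,\prob(x_j\ne a_1,\ a_2\ne a_3)\,.
\end{split}
\end{equation}

We only need to treat clique vertices. Indeed, suppose that $j$ is an ear or is internal to a switch. Its conditional mean, given the spins outside the interior of its path, is $sx_v+s'x_{v'}$. Here $v,v'$ are the ends of the path, $s,s'\ge0$, and $s+s'\le\tanh2\theta$. So $I_v,I_{v'}\le1$ implies $I_j\le\tanh2\theta$.

\medskip\noindent\emph{Step 1: $\theta\le\theta_1-\eps$.}
All switches are off. Deleting them splits $\Gamma-r$ into three components, one for each $a_i$. Say $j$ lies in the component of $a_1$. In the split model, (\ref{eq:Psi2}) equals $(9+3\gamma)/4$ times the probability that $x_j\ne a_1$, which is at least $9\beta/4$. Restoring the switches multiplies probabilities by factors in $[e^{-486\xi},e^{486\xi}]$. By (\ref{eq:leak}), this changes $\Psi_j$ by at most $\beta$. Hence $\Psi_j\ge\beta$.

\medskip
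From now on $\theta\ge\theta_2+\eps$, so that all switches are on.

\medskip\noindent\emph{Step 2: the three cliques are locked together.}
Let $H$ be obtained from $\Gamma-r$ by deleting any subset of the following: $a_1$, its ears, and one other vertex of $A_1$. We claim that every remaining $v\in A_1$ satisfies
\begin{equation}\label{eq:lock}
\mu_{H,\theta}(x_v\ne a_2)\le e^{-10J}.
\end{equation}
Apply (F2) to the remainder of $A_1$, to $A_2$, to the late tripods, and to their matching edges taken one at a time. Root the two cliques at $v$ and $a_2$, and each tripod at a block vertex. Call a matching edge \emph{useful} if each of its ends is connected to the root of its own subgraph. By Lemma~\ref{le:rigid} and (\ref{eq:on}), this fails with probability at most $13e^{-20J}$.

There are $160$ matchings to consider, each with at least $q-1$ edges. By Markov's inequality, all of them have at least $q/4$ useful edges, except with probability $160\cdot26\,e^{-20J}\le e^{-10J}$. Condition on such a configuration in the cliques and tripods. Each late tripod then fails to connect $v$ to $a_2$ with probability at most $2(1-t)^{q/4}\le2e^{-J/4}\le e^{-J/8}$, independently of the others. So $v$ and $a_2$ are disconnected with probability at most $2e^{-10J}$. Their spins differ with half that probability, which proves (\ref{eq:lock}).

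\medskip\noindent\emph{Step 3: $j$ lies in a tripod.}
By (\ref{eq:lock}) and symmetry, $P_+\le\prob(|M|=1)\le2e^{-10J}$. Flipping all the spins of the tripod changes the weight by a factor at most $e^{6J}$. So, given the spins outside the tripod, $x_j$ takes either value with probability at least $e^{-6J}/2$. By (\ref{eq:J}),
\[
\Psi_j\ge\tfrac92\big(1-2e^{-10J}\big)e^{-6J}-2e^{2\theta-10J}\ge e^{-6J}.
\]

\medskip\noindent\emph{Step 4: $j$ lies in some $A_i$, say $A_1$.}
Let $\cal E$ be the event $\{x_j\ne a_1,\ a_2=a_3=+1\}$, and put
\[
X=\prob({\cal E},\,a_1=-1),\qquad Y=\prob({\cal E},\,a_1=+1)\,.
\]
By (\ref{eq:Psi2}), $\Psi_j\ge18Y-6\gamma X$. Let $\cal B$ be the event that every base in $A_1\setminus j$ has spin $+1$. We sum over the three ears of $a_1$. Each contributes a factor $\chi=\cosh2\theta$ if its base agrees with $a_1$, and a factor $1$ otherwise.

On ${\cal E}\cap{\cal B}$, exchange the spins $(a_1,x_j)=(-1,+1)$ for $(+1,-1)$. This preserves the weight of the edges inside $A_1$. It multiplies the total weight by $\chi^2$ if $j$ is a base, and by at least $\chi^3e^{-2\theta}$ otherwise. Now $\gamma/\chi^2\le2$ and, with $\tau=\tanh2\theta$,
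\[
\gamma e^{2\theta}/\chi^3\le(1+\tau)^2\sqrt{1-\tau^2}\le2.1\,,
\]
the middle expression being largest at $\tau=2/3$. Therefore $\gamma\,\prob({\cal E},{\cal B},\,a_1=-1)\le2.1\,Y$.

It remains to show that $\cal B$ is typical given $\cal E$. Condition on opposite values of $a_1$ and $x_j$. Their effects on the rest of $A_1$ through the clique edges cancel. Let $H$ be $\Gamma-r$ without $a_1$, its ears and $j$. The conditional law on $H$ is then $\mu_{H,\theta}$ times a density whose largest and smallest values have ratio at most $\chi^3e^{2\theta}\le e^{8\theta}$. We have $\mu_{H,\theta}(a_2=a_3=+1)\ge1/4$ by (F1). So (\ref{eq:lock}), applied to the bases, gives
\[
\prob({\cal B}^c\,|\,{\cal E})\le6e^{8\theta-10J}\le\frac{1}{100\max(1,\gamma)}\,.
\]
It follows that $\gamma X\le2.1\,Y+(\gamma X+Y)/100$, whence $\gamma X\le2.2\,Y$. We conclude that $\Psi_j\ge4Y\ge4\beta^4$.
\end{proof}

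\begin{proof}[Proof of Lemma~\ref{le:gadget}$(b)$]
The early switches are on and the late ones are off. Let $j$ be a block vertex of the early tripod. Let $\prob^0$ be the Ising measure on $\Gamma-r$ without the late switches and without the $3q$ matching edges of the early tripod. Under $\prob^0$, the spins $a_1,a_2,a_3,x_j$ are independent and uniform. The marginal of $\prob$ on the same vertices is
\[
Z^{-1}e^{R+U}\,\prob^0,\qquad R=\theta\sum_{(v,v')}x_vx_{v'}\,.
\]
Here the sum runs over the deleted matching edges, and $U$ comes from the late switches. By (\ref{eq:leak}), $|U|\le243\xi\le1/4$.

For a matching edge with $v\in A_i$, we have $x_vx_{v'}=a_ix_j$ unless $x_v\ne a_i$ or $x_{v'}\ne x_j$. By Lemma~\ref{le:rigid}, (\ref{eq:on}) and (F1), the exception has $\prob^0$-probability at most $7e^{-20J}$. Both $R$ and $Jx_jM$ lie in $[-3J,3J]$. Hence
\[
\E^0\big|e^R-e^{Jx_jM}\big|\le e^{3J}\cdot2\theta\cdot3q\cdot7e^{-20J}=42Je^{-17J}\le1\,.
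\]
Under $\prob^0$, the variable $x_jM$ takes the values $1,-1,-3$ with probabilities $3/8,3/8,1/8$. Therefore
\[
ZP_+\ge e^{-1/4}\big(\tfrac38e^J-1\big),\qquad ZP_-\le2e^{1/4},\qquad ZP_0\le2e^{1/4}.
\]
The claim follows, because $J\ge2\theta+6$ by (\ref{eq:J}).
\end{proof}

\appendix

\section{Incoherence implies recovery}\label{app:suff}

The theorem of \cite{RWL} assumes a bound on $\|Q_{jS}Q_{SS}^{-1}\|_1$, which is stronger than a bound on $|I_j|$. We therefore include the argument.

\begin{proof}[Proof of Lemma~\ref{le:suff}]
Constants depend only on $\varphi,\theta,\Delta$, and those denoted by $C$ and $c'$ also on $\alpha$. Every value of $x_S$ has probability at least $\beta^\Delta$, so the eigenvalues of $Q_{SS}$ are at least some $c>0$. Let $\omega$ be the largest total variation distance, over $r$ and $j$, between the empirical and true laws of $(x_r,x_S,x_j)$. Fix a small $c'>0$. By Hoeffding's inequality and a union bound, (\ref{eq:samples}) with $C$ large gives $\omega\le c'\lambda$ with probability at least $1-\delta$.

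Consider vectors $w$ supported on $S$, in a small fixed ball around $\theta\one_S$. There the derivatives $\partial_jL_n$ and $\partial_i\partial_jL_n$, for $i\in S$ and any $j$, are within $O(\omega)$ of those of $L$. The third derivatives are bounded. For small $\lambda$, the map $\nabla_SL_n$ thus has a Jacobian with eigenvalues at least $c/2$ on the ball, and its value at the center is $O(\omega)$. So $\nabla_SL_n(\hat w)=-\lambda\one$ has a solution within $O(\lambda)$ of the center. Taylor expansion gives
\[
\hat w_S=\theta\one-\lambda Q_{SS}^{-1}\one+O(\lambda^2+\omega),\qquad
\partial_jL_n(\hat w)=-\lambda I_j+O(\lambda^2+\omega)\,.
\]
If $\lambda_0$ and $c'$ are small, then $\hat w_S>0$, and $|\partial_jL_n(\hat w)|<\lambda$ for $j\notin S$. Hence $\hat w$ is a minimizer.

By strict convexity of $\varphi$, any other minimizer has the same fitted values, and so the same gradient. It therefore vanishes off $S$. It equals $\hat w$, because $L_n$ is strictly convex on vectors supported on $S$.
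\end{proof}

\section{Order in arrays}\label{app:peierls}

\begin{proof}[Proof of Lemma~\ref{le:array}]
Apply (F2) to the copies of $H$ and to the path edges taken one at a time. Choose a root in each copy. Any vertex of a copy is connected to the root inside that copy with probability at least $1-\delta$. Call a path useful if this happens for both of its ends. Call a link \emph{open} if some useful path in it has all its edges open.

By Markov's inequality, at least half of the paths of a link are useful, except with probability $4\delta$. So a link is closed with probability at most $4\delta+\delta'$. Connecting the two given vertices to their roots costs a further $2\delta$. This proves $(a)$.

For $(b)$, suppose that the roots at two sites of the $k\times k$ grid are not connected. Then all links in some minimal edge cut between these sites are closed. A minimal cut with $m$ edges is a path or a cycle in the dual lattice, and it passes within distance $O(m)$ of one of the two sites. The last point is clear if $m\ge k$. If $m<k$, some row and some column are uncut, and the side that does not contain them meets at most $m$ rows and $m$ columns. So there are at most $C_1^m$ such cuts, for a numerical constant $C_1$.

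Each of these cuts contains a matching of the grid of size at least $m/4$, and the links of a matching are independent. The two given vertices are therefore disconnected with probability at most
\[
2\delta+\sum_{m\ge1}C_1^m(4\delta+\delta')^{m/4}.
\]
This proves $(b)$ when $\delta+\delta'$ is below a small numerical constant. Otherwise $(b)$ is trivial for large $C_0$.
\end{proof}

\section{Failure for every sample size and regularization}\label{app:fail}

\begin{proof}[Proof of Lemma~\ref{le:fail}]
Take $j$ from Lemma~\ref{le:gadget}$(b)$. Let $\hE$ denote the empirical mean. For $w\in{\mathbb R}^S$ put $e_w=-x_r\varphi'(x_r\<w,x_S\>)$. If the algorithm succeeds at $r$, the optimality conditions give $\lambda\ge0$ and $\hat w\in(0,\infty)^S$ with
\begin{equation}\label{eq:KKT}
\hE\{x_ie_{\hat w}\}=\lambda\quad(i\in S),\qquad\hE\{x_je_{\hat w}\}\le\lambda\,.
\end{equation}
Also $x_j$ and $a_1$ must differ in some sample, since otherwise the minimizer is not unique. Let $\cal N$ be the event that both conditions hold. It depends only on products $x_rx_i$ within the gadget. For each fixed $n$, all samples have $x_j=a_1$ with positive probability. So it suffices to show that the probability of ${\cal N}^c$ stays bounded away from zero as $n\to\infty$.

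\medskip\noindent\emph{A population inequality.}
For $0\le z\le\theta$, let $F_m=h(zm)\sinh((\theta-z)m)$. We have $h(3z)\le e^{2z}h(z)$, and $\sinh3y\le3e^{2y}\sinh y$ for $y\ge0$. Hence $0\le F_3\le3e^{2\theta}F_1$. By (\ref{eq:grad}) and Lemma~\ref{le:gadget}$(b)$,
\begin{equation}\label{eq:pop}
\E\{(x_j-M/3)\,e_{z\one}\}=\tfrac23c_r\big[F_1(P_+-2P_-)-3F_3P_0\big]\ge0\,.
\end{equation}

\medskip\noindent\emph{Locating $\hat w$.}
Regard $L$ and $L_n$ as functions on ${\mathbb R}^S$. Let $\omega$ be the total variation distance between the empirical and true laws of $(x_r,x_S)$. Suppose that $\omega$ is small and that (\ref{eq:KKT}) holds. Implied constants below do not depend on $n$, $\lambda$ or $\hat w$.

The convex function $L$ has a nondegenerate minimum at $\theta\one$. So $L>\varphi(0)+1$ on a large sphere centered at $0$, and $L_n>\varphi(0)$ there. By (\ref{eq:KKT}), $\hat w$ minimizes $L_n+\lambda\|\cdot\|_1$ on ${\mathbb R}^S$, so $L_n(\hat w)\le L_n(0)=\varphi(0)$. By convexity, $\hat w$ lies inside the sphere. On this ball $L$ is strongly convex, and $-\nabla L(\hat w)=\lambda\one+O(\omega)$.

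By symmetry, $-\nabla L(z\one)=g(z)\one$ for a continuous function $g$ with $g(\theta)=0$. From $\<\hat w,\nabla L(\hat w)-\nabla L(0)\>\ge0$ and $\hat w>0$, we get $\lambda\le g(0)+O(\omega)$. So $\lambda=g(z)+O(\omega)$ for some $z\in[0,\theta]$. Strong convexity then gives $\hat w=z\one+O(\omega)$. With (\ref{eq:pop}) this yields
\begin{equation}\label{eq:emp}
\hE\{(f_j-M/3)\,e_{\hat w}\}\ge-C_2\,\omega\,.
\end{equation}

\medskip\noindent\emph{The fluctuation of $x_j$.}
For each of the $16$ values $s$ of $(x_r,x_S)$, let
\[
Z_s=\hE\big\{(x_j-f_j)\,x_r\,\one\{(x_r,x_S)=s\}\big\}.
\]
These variables have mean zero. Moreover, $\hE\{(x_j-f_j)e_{\hat w}\}$ is a linear combination of them, with coefficients at least some $c_2>0$. This holds because $-\varphi'>0$ and $\hat w$ is bounded. Consider the event
\[
\omega<n^{-1/2}\qquad\text{and}\qquad Z_s>(C_2/c_2)\,n^{-1/2}\ \text{ for all }s\,.
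\]
For large $n$, on this event, (\ref{eq:emp}) implies $\hE\{(x_j-M/3)e_{\hat w}\}>0$. That contradicts (\ref{eq:KKT}), so the event is contained in ${\cal N}^c$.

The $16$ frequencies of $(x_r,x_S)$ and the $16$ variables $Z_s$ form an invertible linear image of the $32$ frequencies of $(x_r,x_S,x_j)$. All $32$ cells have positive probability. By the central limit theorem for the multinomial law, the probability of the event above has a positive limit inferior.
\end{proof}

\end{document}
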